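# The Szlenk Index and the Round Complexity of Fixed Point and Equilibrium Problems in a Reflexive Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a bounded closed convex subset of a reflexive Banach space. We study algorithms that may evaluate the data at any finite number of points of the space in each round, and we count only rounds. We prove that the optimal worst-case error after $n$ rounds is exactly a number $s_n(C)$ defined by a Szlenk derivation of $C$. This holds for three problems: common fixed points of an arbitrary family of closed multi-valued Bregman quasi-strict pseudocontractions, monotone equilibrium problems with subgradients of norm at most one, and $1$-Lipschitz convex minimization. The error is the larger of the distance to $C$ and, respectively, the cut depth, the dual gap or the objective gap. For the first problem, a strongly convergent monotone Bregman projection algorithm comes arbitrarily close to the optimum. For convex functions with $\nu$-Hölder gradient of constant one and $n\ge2$, the optimal error is $s_n(C)^{1+\nu}/n^\nu$ up to absolute constants. Randomization does not improve these bounds. On the unit ball of a separable reflexive space, the first three problems admit a uniform rate if and only if the space has an equivalent asymptotically uniformly convex norm.

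2020 *Mathematics Subject Classification*. Primary 47J25; Secondary 46B20, 90C33, 90C60.

*Keywords.* Bregman projection, equilibrium problem, fixed point, parallel oracle complexity, Szlenk index.

## 1. Introduction-Preliminaries

Hybrid projection methods turn each evaluation of a mapping into a half-space that contains the solutions. Cho [4] studied a strongly convergent method of this kind in reflexive Banach spaces, in which a single step consults a possibly uncountable family of mappings and bifunctions. When the work inside a step is unrestricted, the quantity left to measure is the number of steps. This raises two questions. How many steps does the best algorithm need, and which property of the space determines that number? We answer both for bounded sets.

Throughout, $E$ is a real reflexive Banach space with closed unit ball $B_E$, and $C\subset E$ is nonempty, bounded, closed and convex. We write $d(x,A)$ for the distance from $x$ to $A$.

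We fix a convex function $f:E\to\mathbb R$ that is bounded on bounded sets and strongly coercive, that is, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. We assume that $f$ and its conjugate $f^*$ are Fréchet differentiable. The functions used in [4] have these properties. Every reflexive space carries such a function: take the square of an equivalent norm that is locally uniformly convex together with its dual norm [5]. The Bregman distance is
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle=f(y)+f^*(\nabla f(x))-\langle\nabla f(x),y\rangle .$$
For a nonempty closed convex set $K$, the Bregman projection $P^f_K(x)$ is the minimizer of $D_f(\cdot,x)$ on $K$.

Let $T$ assign to each $x\in E$ a nonempty closed bounded set $Tx\subset E$, and put $F(T)=\{p:p\in Tp\}$. We call $T$ *closed* if its graph is norm closed. Fix $k\in[0,1)$. We call $T$ a *Bregman quasi-strict pseudocontraction* if $F(T)\neq\emptyset$ and
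$$D_f(p,u)\le D_f(p,x)+kD_f(x,u),\qquad x\in E,\ u\in Tx,\ p\in F(T).$$
By the three point identity, this inequality is equivalent to
$$(1-k)D_f(x,u)\le\langle\nabla f(x)-\nabla f(u),x-p\rangle. \tag{1}$$

We consider four problems. Each has an oracle and a residual $\rho$.

**(F)** *Common fixed points.* The data are an arbitrary family $\{T_i\}_{i\in I}$ of closed Bregman quasi-strict pseudocontractions with $\Omega:=C\cap\bigcap_iF(T_i)\ne\emptyset$. At $x$, the oracle returns all the sets $T_ix$. The residual is the cut depth $\rho(x)=d(x,\Gamma(x))$, where
$$\Gamma(x)=\{p\in E:\ (1)\text{ holds for all } i\in I \text{ and } u\in T_ix\}.$$

**(EP)** *Equilibria.* The datum is $g:E\times E\to\mathbb R$ with $g(x,x)=0$ and $g(x,y)+g(y,x)\le0$, such that each $g(x,\cdot)$ is convex and $1$-Lipschitz. The oracle returns a subgradient of $g(x,\cdot)$ at $x$. The residual is the dual gap $\rho(x)=\sup_{y\in C}g(y,x)$ of the equilibrium problem of Blum and Oettli [1].

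**(M)** *Minimization.* The datum is a convex $1$-Lipschitz function $\varphi:E\to\mathbb R$. The oracle returns $\varphi(x)$ and a subgradient, and $\rho(x)=\varphi(x)-\min_C\varphi$.

**(S$_\nu$)** *Smooth minimization*, $0<\nu\le1$. This is (M) with the Lipschitz condition replaced by $\|\nabla\varphi(x)-\nabla\varphi(y)\|\le\|x-y\|^\nu$.

In each case the *error* of $x$ is $\max\{\rho(x),d(x,C)\}$.

In (F), the set $\Gamma(x)$ is closed and convex, and $\rho(x)=0$ exactly at the common fixed points. In particular, $\Omega=C\cap\bigcap_{x\in C}\Gamma(x)$ is closed and convex. For one single-valued mapping on a Hilbert space with $f=\frac12\|\cdot\|^2$, we have $\rho(x)=\frac{1-k}2\|x-Tx\|$. Under the hypotheses of [4], the resolvent of a bifunction is an admissible $T_i$ whose fixed points are the equilibria. So (F) also covers systems of equilibrium problems given through their resolvents.

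An *$n$-round algorithm* knows $E$, $C$, $f$ and $k$. In round $j$ it chooses a finite *batch* $Q_j\subset E$, depending on the earlier answers, and calls the oracle at every point of $Q_j$. The size of $Q_j$ is not restricted. After round $n$ the algorithm returns one of the queried points; returning any other point would cost one more round. We write $e_n(\mathrm P)$ for the infimum, over $n$-round algorithms, of the worst-case error on problem (P).

Our lower bounds also cover *generalized algorithms*. These may use a random seed, and their batches may be arbitrary norm compact sets. We require only that, on each fixed instance, each batch lies almost surely in a separable subspace, and that the error and the events $\{Q_j\subset U\}$, for $U$ open, are measurable.

The Hausdorff measure of noncompactness $\chi(A)$ is the infimum of the $r>0$ such that finitely many balls of radius $r$ cover $A$. For a weakly compact set $A$ and $\varepsilon>0$, put
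$$\kappa_\varepsilon A=\{x\in A:\ \chi(A\cap V)\ge\varepsilon\text{ for every weak neighborhood }V\text{ of }x\}.$$
This set is weakly compact. It increases with $A$ and decreases with $\varepsilon$. Writing $\kappa_\varepsilon^n$ for the $n$-th iterate, define
$$s_n(C)=\sup\{\varepsilon>0:\ \kappa^n_\varepsilon C\ne\emptyset\},\qquad\sup\emptyset=0. \tag{2}$$

Replacing $\chi$ by the diameter gives the classical derivation $\sigma_\varepsilon$, which goes back to Szlenk [20]; see [13]. Derivations based on measures of noncompactness are studied in [14]. Let $\mathrm{Sz}(\varepsilon)$ be the least $n$ with $\sigma^n_\varepsilon B_E=\emptyset$, or $\infty$ if there is none. When finite, this is the $\varepsilon$-Szlenk index of $E^*$. The norm of $E$ is *asymptotically uniformly convex* if, for $0<\varepsilon\le1$, we have $\sigma_\varepsilon B_E\subset(1-\theta(\varepsilon))B_E$ with $\theta(\varepsilon)\in(0,1]$. It has *power type* $q\ge1$ if one can take $\theta(\varepsilon)=c\varepsilon^q$.

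Oracle complexity was founded by Nemirovsky and Yudin [18]. In high-dimensional Euclidean space, the exact sequential error for (M) is known; see Drori and Teboulle [7]. Guzmán and Nemirovski [9] proved lower bounds for smooth problems on $\ell_p$ balls, and mismatched pairs of norms are treated in [3, 15]. For online problems, Bregman methods are nearly optimal in general normed spaces [19].

The closest earlier work is on parallel complexity, due to Nemirovski [16] and to Diakonikolas and Guzmán [6]. They work in finite dimension and limit the batch size, since otherwise a single fine net solves the problem. In infinite dimension this shortcut disappears. To our knowledge, the resulting complexity has not been determined for general spaces, nor related to the Szlenk index.

In this article we prove that
$$e_n(\mathrm F)=e_n(\mathrm{EP})=e_n(\mathrm M)=s_n(C)\quad(n\ge1),\qquad e_n(\mathrm S_\nu)\asymp\frac{s_n(C)^{1+\nu}}{n^\nu}\quad(n\ge2),$$
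with absolute constants in the second formula. Several tools are borrowed. The projection scheme is the shrinking method of [21], and its convergence proof follows the pattern of [10, 4]. The lower bounds use the chain construction of [18, 16] and the idea of local smoothing from [9]. The upper bounds for (EP) and (S$_\nu$) use accuracy certificates [17] and the accelerated level step of Lan [12].

We need the following lemmas.

**Lemma 1.1.** *The function $f^*$ is strongly coercive, $f$ and $f^*$ are strictly convex, and $\nabla f$ is a norm-to-norm homeomorphism with inverse $\nabla f^*$. Moreover:*

*(a) $D_f(y,P^f_Kx)+D_f(P^f_Kx,x)\le D_f(y,x)$ for all $y\in K$;*

*(b) if $D_f(x,u_n)\to0$, then $u_n\to x$.*

*Proof.* The first sentence and (a) are standard; see [2, 4]. For (b), Fenchel's inequality gives
$$\langle\nabla f(u_n)-\nabla f(x),h\rangle\le D_f(x+h,x)+D_f(x,u_n).$$
Take the supremum over $\|h\|=t$, divide by $t$, and let $n\to\infty$ and then $t\to0$. Fréchet differentiability yields $\nabla f(u_n)\to\nabla f(x)$, so $u_n\to x$. □

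**Lemma 1.2.** *Let $A$ be weakly compact.*

*(a) $\kappa_\varepsilon A=\emptyset$ if and only if $\chi(A)<\varepsilon$. In particular, $s_1(C)=\chi(C)$.*

*(b) $\sigma_{4\varepsilon}A\subset\kappa_\varepsilon A\subset\sigma_\varepsilon A$.*

*(c) $s_{n+1}(C)\le s_n(C)\le2s_{2n}(C)$.*

*(d) $s_{mn}(B_E)\le s_m(B_E)s_n(B_E)$.*

*Proof.* (a) If $\kappa_\varepsilon A=\emptyset$, then by weak compactness $A$ is a finite union of sets with $\chi<\varepsilon$. The converse is clear.

(b) The second inclusion holds because $\chi\le\operatorname{diam}$. Let $x\in A\setminus\kappa_\varepsilon A$. For some weak neighborhood $V$ of $x$, finitely many closed balls of radius $r<\varepsilon$ cover $A\cap V$. Remove from $V$ the balls that miss $x$. What remains is a weak neighborhood of $x$ that meets $A$ in a set of diameter at most $4r$.

(c) The first inequality is clear. For weakly compact $A'$, translation and scaling give
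$$\tfrac12(\kappa_\varepsilon A+A')\subset\kappa_{\varepsilon/2}\big(\tfrac12(A+A')\big).$$
Apply this $n$ times to each summand of $C=\frac12(C+C)$. We get $\frac12(\kappa^n_\varepsilon C+\kappa^n_\varepsilon C)\subset\kappa^{2n}_{\varepsilon/2}C$.

(d) The derivation commutes with finite unions of weakly compact sets. It is also local: if $V$ is weakly open and $A\cap V\subset A'$, then $(\kappa_\varepsilon A)\cap V\subset\kappa_\varepsilon A'$.

Let $\varepsilon'>s_m(B_E)$ and $x\in A\setminus\kappa_\varepsilon A$. Within a weak neighborhood of $x$, the set $A$ lies in finitely many closed balls of radius $\varepsilon$. Each of these is emptied by $\kappa^m_{\varepsilon\varepsilon'}$. Hence $\kappa^m_{\varepsilon\varepsilon'}A\subset\kappa_\varepsilon A$. Iterating gives $\kappa^{mn}_{\varepsilon\varepsilon'}B_E\subset\kappa^n_\varepsilon B_E$, which is empty for $\varepsilon>s_n(B_E)$. □

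An *$\varepsilon$-net* of $A$ is a finite set $Z$ such that each point of $A$ is at distance less than $\varepsilon$ from $Z$, and each point of $Z$ is at distance less than $\varepsilon$ from $A$. An *$\varepsilon$-chain of length $N$* is a sequence of weakly compact sets
$$\emptyset=K_0\subset K_1\subset\dots\subset K_N=C,\qquad\kappa_\varepsilon K_j\subset K_{j-1}\quad(1\le j\le N).$$

**Lemma 1.3.** *If $\varepsilon>s_N(C)$, there is an $\varepsilon$-chain of length $N$. For any $\varepsilon$-chain, if a closed convex set $D$ misses $K_{j-1}$, then $D\cap K_j$ has an $\varepsilon$-net.*

*Proof.* Take $K_j=\kappa_\varepsilon^{N-j}C$. For the second assertion, $\kappa_\varepsilon(D\cap K_j)\subset D\cap K_{j-1}=\emptyset$, so $\chi(D\cap K_j)<\varepsilon$ by Lemma 1.2(a). □

**Lemma 1.4.** [11, 8] *Let $E$ be separable and infinite dimensional. Then $\mathrm{Sz}(\varepsilon)<\infty$ for all $\varepsilon>0$ if and only if $E$ has an equivalent asymptotically uniformly convex norm. In that case the infimum of the power types of such norms is finite, and it equals $\inf\{r>0:\mathrm{Sz}(\varepsilon)=O(\varepsilon^{-r})\text{ as }\varepsilon\to0\}$.*

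The usual smoothings of the maximum of $n$ numbers lose a factor $\log n$, as in [9]. We avoid this loss by smoothing along a binary tree, with parameters that grow toward the root.

**Lemma 1.5.** *For $n\ge1$ and $\eta>0$ there is a convex differentiable function $\Phi:\mathbb R^n\to\mathbb R$ such that:*

*(a) $\max_lt_l-7n\eta\le\Phi(t)\le\max_lt_l$;*

*(b) $\|\nabla\Phi(t)\|_1\le1$ and $\|\nabla\Phi(t)-\nabla\Phi(\tilde t)\|_1\le(8/\eta)\|t-\tilde t\|_\infty$;*

*(c) if $1\le i\le n$, $t_l=\tilde t_l$ for $l\le i$, and $|t_l|,|\tilde t_l|\le\eta$ for $l\ge i$, then $\Phi(t)=\Phi(\tilde t)$.*

*Proof.* Put $\eta_j=(3/2)^j\eta$, $b_0=0$ and $b_j=2b_{j-1}+2\eta+\eta_j/2$. Then
$$2^{-j}b_j=\sum_{l=1}^j2^{-l}(2\eta+\eta_l/2)\le7\eta/2.$$
Define
$$M_j(u,v)=\max_{0\le\lambda\le1}\{(1-\lambda)u+\lambda v-\eta_j\lambda^2/2\}.$$
This function is convex and nondecreasing in each variable. It satisfies $\max\{u,v-\eta_j/2\}\le M_j(u,v)\le\max\{u,v\}$, so it equals $u$ when $v\le u$. Its gradient is $(1-\lambda,\lambda)$, where $\lambda$ is the point of $[0,1]$ nearest to $(v-u)/\eta_j$.

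Define convex functions $\Phi_j$ on $\mathbb R^{2^j}$ by $\Phi_0(t)=t$ and
$$\Phi_j(t',t'')=M_j\big(\Phi_{j-1}(t'),\ \Phi_{j-1}(t'')-b_{j-1}-2\eta\big).$$
By induction, $\max_lt_l-b_j\le\Phi_j(t)\le\max_lt_l$. Also,
$$\nabla\Phi_j(t',t'')=\big((1-\lambda)\nabla\Phi_{j-1}(t'),\ \lambda\nabla\Phi_{j-1}(t'')\big)$$
is a probability vector, and $\lambda$ is a $(2/\eta_j)$-Lipschitz function of $t$ for $\|\cdot\|_\infty$. Hence the Lipschitz constants $L_j$ of the gradients satisfy $L_0=0$ and $L_j\le L_{j-1}+4/\eta_j$. This gives $L_j\le8/\eta$.

Property (c) for $\Phi_j$ also follows by induction. If $i$ is in the second half of the coordinates, the first halves of $t$ and $\tilde t$ agree, and the induction hypothesis applies to the second halves. If $i$ is in the first half, then
$$\Phi_{j-1}(t')\ge-\eta-b_{j-1}\ge\Phi_{j-1}(t'')-b_{j-1}-2\eta .$$
So $\Phi_j(t)=\Phi_{j-1}(t')$, and likewise for $\tilde t$. The induction hypothesis now applies to the first halves.

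Finally, choose $j$ with $n\le2^j<2n$ and put $\Phi(t)=\Phi_j(t_1,\dots,t_n,t_n,\dots,t_n)$. □

Let $\mathcal H(\varepsilon,\eta)$ be the class of convex $1$-Lipschitz functions $\varphi:E\to\mathbb R$ that have an $(8/\eta)$-Lipschitz gradient and satisfy $\min_C\varphi<-\varepsilon$. An oracle is *local* if it gives the same answer at $x$ for any two functions that agree near $x$.

**Lemma 1.6.** *Let $0<\varepsilon<s_n(C)$ and $\eta,\delta>0$. For every generalized $n$-round algorithm that uses a local oracle on $\mathcal H(\varepsilon,\eta)$, there is $\varphi\in\mathcal H(\varepsilon,\eta)$ such that, with probability at least $1-\delta$, every queried point satisfies $\varphi(x)\ge-8n\eta$.*

*Proof.* Fix $\varepsilon'\in(\varepsilon,s_n(C))$. A *state of length $i$* consists of finite dimensional subspaces $G_1\subset\dots\subset G_i$ of $E$ and functionals $a_1,\dots,a_i\in B_{E^*}$ such that $a_l$ vanishes on $G_l$ and the weakly open set
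$$V_i=\{y:\langle a_l,y\rangle<-\varepsilon\text{ for all }l\le i\}$$
meets $\kappa^{n-i}_{\varepsilon'}C$. The empty sequence is a state of length $0$, with $V_0=E$ and $G_0=\{0\}$.

A state of length $i<n$ can be extended using any prescribed finite dimensional $G_{i+1}\supset G_i$. Indeed, the bounded set $A=V_i\cap\kappa_{\varepsilon'}^{n-i-1}C$ has $\chi(A)\ge\varepsilon'>\varepsilon$. Bounded subsets of $G_{i+1}$ are totally bounded, so some $y\in A$ satisfies $d(y,G_{i+1})>\varepsilon$. The Hahn–Banach theorem gives $a_{i+1}\in B_{E^*}$ that vanishes on $G_{i+1}$ and has $\langle a_{i+1},y\rangle<-\varepsilon$.

Thus every state has a *completion*, that is, an extension to length $n$. With $\Phi$ from Lemma 1.5, a completion defines
$$\varphi(x)=\Phi(\langle a_1,x\rangle,\dots,\langle a_n,x\rangle).$$
Since $V_n$ meets $C$, Lemma 1.5(a) and (b) show that $\varphi\in\mathcal H(\varepsilon,\eta)$. Put $U_i=\{x:d(x,G_i)<\eta\}$. These open sets increase with $i$. On $U_i$ we have $|\langle a_l,x\rangle|\le\eta$ for $l\ge i$. By Lemma 1.5(c), all completions of a state of length $i\ge1$ define the same function on $U_i$.

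We now construct states of length $i=0,\dots,n$ and events $W_i$ of probability at least $1-i\delta/n$ with the following property. For seeds in $W_i$, the first $i$ batches are the same for all completions, and they lie in $U_i$.

For $i=0$ there is nothing to prove. Suppose the property holds for some $i<n$. For seeds in $W_i$, the answers in the first $i$ rounds do not depend on the completion, so neither does the next batch. Compute this batch $Q_{i+1}$ using one fixed completion. It is compact, and almost surely it lies in the closure of the union of a fixed increasing sequence of finite dimensional subspaces. Hence we can choose $G_{i+1}\supset G_i$ so that $Q_{i+1}\subset U_{i+1}$ with probability at least $1-\delta/n$. Extend the state using $G_{i+1}$, and let $W_{i+1}$ be the intersection of this event with $W_i$.

On $W_n$, all queries lie in $U_n$. There $\varphi(x)\ge\langle a_n,x\rangle-7n\eta\ge-8n\eta$. □

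**Lemma 1.7.** *For each $\varphi\in\mathcal H(\varepsilon,\eta)$ there is a closed single-valued Bregman quasi-strict pseudocontraction $T:E\to E$ with $F(T)=\{\varphi\le-\varepsilon\}$ whose cut depth satisfies $\rho(x)\ge\varphi(x)+\varepsilon$. The point $Tx$ depends on $\varphi$ only through $\varphi(x)$ and $\nabla\varphi(x)$.*

*Proof.* Put $\psi=\varphi+\varepsilon$, and let $Tx=x$ when $\psi(x)\le0$. If $\psi(x)>0$, then $a=\nabla\psi(x)$ is nonzero. Put $\xi=\nabla f(x)$ and $u_\tau=\nabla f^*(\xi-\tau a)$. By Lemma 1.1, the quotient
$$\frac{D_f(x,u_\tau)}\tau=\frac{f^*(\xi-\tau a)-f^*(\xi)}\tau+\langle a,x\rangle$$
increases continuously and strictly from $0$ to $\infty$ on $(0,\infty)$. So there is exactly one pair $(\tau,u)$ with $\tau>0$ and
$$\nabla f(x)-\nabla f(u)=\tau a,\qquad(1-k)D_f(x,u)=\tau\psi(x). \tag{3}$$
Set $Tx=u$. Then $u\ne x$, and (1) becomes $\psi(x)+\langle a,p-x\rangle\le0$. By convexity this holds for every $p\in F(T)$. Also $\rho(x)=\psi(x)/\|a\|\ge\psi(x)$.

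It remains to show that $T$ is closed. Let $x_j\to x$ and $u_j=Tx_j\to u$. If $\psi(x)\le0$, apply (1) to $x_j$ and $u_j$ with $p=x$. In the limit $D_f(x,u)=0$, so $u=x=Tx$.

Suppose $\psi(x)>0$. For large $j$, (3) holds at $x_j$ with some $\tau_j>0$ and with $a_j=\nabla\psi(x_j)\to a\neq0$. Since
$$D_f(x_j,u_j)\le D_f(x_j,u_j)+D_f(u_j,x_j)=\tau_j\langle a_j,x_j-u_j\rangle,$$
we have $\psi(x_j)\le\|x_j-u_j\|$, and hence $u\ne x$. Therefore $\tau_j=\|\nabla f(x_j)-\nabla f(u_j)\|/\|a_j\|$ has a positive limit. Passing to the limit in (3) and using uniqueness gives $u=Tx$. □

## 2. Main results

We begin with the algorithm, and then show that no algorithm needs fewer rounds.

**Theorem 2.1.** *Let $E$ be a real reflexive Banach space, let $C\subset E$ be nonempty, bounded, closed and convex, and let $f$ be as in Section 1. Let $\{T_i\}_{i\in I}$ be any family of closed multi-valued Bregman quasi-strict pseudocontractions on $E$ with constant $k$, and assume that $\Omega=C\cap\bigcap_iF(T_i)\neq\emptyset$. Consider the algorithm*
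$$\begin{cases}x_0\in E,\quad C_1=C,\\ x_n=P^f_{C_n}(x_0),\\ Q_n\subset E\text{ a finite set containing }x_n,\\ C_{n+1}=C_n\cap\bigcap_{x\in Q_n}\Gamma(x).\end{cases} \tag{4}$$

*(i) For every choice of the batches, $\{x_n\}$ converges strongly to $P^f_\Omega(x_0)$.*

*(ii) Let $K_0,\dots,K_N$ be an $\varepsilon$-chain; one exists whenever $\varepsilon>s_N(C)$. For $n\le N$, let $Q_n$ contain an $\varepsilon$-net of $C_n\cap K_n$ whenever this set has one. Then some point of $Q_1\cup\dots\cup Q_N$ has error less than $\varepsilon$.*

*(iii) If $C$ is not norm compact, the batches can be chosen so that, for every $n$, some point of $Q_1\cup\dots\cup Q_n$ has error less than $5s_n(C)$.*

*Proof.* (i) The sets $C_n$ are closed and convex, they decrease, and they contain $\Omega$. Put $C_\infty=\bigcap_nC_n$ and $\bar x=P^f_{C_\infty}(x_0)$. The numbers $D_f(x_n,x_0)$ are nondecreasing and at most $D_f(\bar x,x_0)$. The sequence $\{x_n\}$ has a weak cluster point, which lies in $C_\infty$. Weak lower semicontinuity then gives $D_f(x_n,x_0)\to D_f(\bar x,x_0)$. By Lemma 1.1(a),
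$$D_f(\bar x,x_n)\le D_f(\bar x,x_0)-D_f(x_n,x_0)\to0.$$
Hence $x_n\to\bar x$ by Lemma 1.1(b).

Fix $i$, choose $u_n\in T_ix_n$, and put $\xi_n=\nabla f(u_n)$. Since $\bar x\in\Gamma(x_n)$,
$$(1-k)\big(f(x_n)+f^*(\xi_n)-\langle\xi_n,x_n\rangle\big)\le\|\nabla f(x_n)-\xi_n\|\,\|x_n-\bar x\|.$$
Strong coercivity of $f^*$ shows that $\{\xi_n\}$ is bounded. The same inequality then gives $D_f(x_n,u_n)\to0$. Consequently
$$D_f(\bar x,u_n)=D_f(x_n,u_n)+f(\bar x)-f(x_n)-\langle\xi_n,\bar x-x_n\rangle\to0,$$
and so $u_n\to\bar x$. As $T_i$ is closed, $\bar x\in F(T_i)$. Thus $\bar x\in\Omega\subset C_\infty$, which gives $\bar x=P^f_\Omega(x_0)$.

(ii) Suppose that every point queried in the first $N$ rounds has error at least $\varepsilon$. We claim that $C_n\cap K_{n-1}=\emptyset$ for $1\le n\le N+1$. This is true for $n=1$.

Assume it for some $n\le N$. By Lemma 1.3, $Q_n$ contains an $\varepsilon$-net $Z$ of $C_n\cap K_n$. Each $z\in Z$ has $d(z,C)<\varepsilon$, so $\rho(z)\ge\varepsilon$. Hence $\Gamma(z)$ misses the open ball of radius $\varepsilon$ about $z$. These balls cover $C_n\cap K_n$, so $C_{n+1}\cap K_n=\emptyset$. This proves the claim.

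Since $K_N=C$, we get $C_{N+1}=\emptyset$. This contradicts $\Omega\subset C_{N+1}$.

(iii) The argument for (ii) can be started in any round. By Lemma 1.2, every $s_N(C)$ is positive. For $N=1,2,4,\dots$, apply the rule of (ii) in rounds $N,\dots,2N-1$ with $\varepsilon=\frac54s_N(C)$. Given $n$, take the largest such $N$ with $2N-1\le n$. Then $n<4N$, so $s_N(C)\le4s_{4N}(C)\le4s_n(C)$. □

**Theorem 2.2.** *Let $C$ be a nonempty bounded closed convex subset of a real reflexive Banach space. For every $n\ge1$, every $f$ as in Section 1 and every $k\in[0,1)$,*
$$e_n(\mathrm F)=e_n(\mathrm{EP})=e_n(\mathrm M)=s_n(C).$$
*The lower bound $s_n(C)$ also holds for the worst-case expected error of generalized algorithms. For (F), it holds already for one single-valued mapping.*

*Proof.* *Lower bounds.* We may assume $s_n(C)>0$. Let $0<\varepsilon<s_n(C)$, $0<\eta<\varepsilon/(8n)$ and $0<\delta<1$. Each $\varphi\in\mathcal H(\varepsilon,\eta)$ is an instance of (M). It also gives the instance $g(x,y)=\varphi(y)-\varphi(x)$ of (EP), and an instance of (F) by Lemma 1.7. In all three cases the oracle is local in $\varphi$, and $\rho(x)\ge\varphi(x)+\varepsilon$. By Lemma 1.6, every generalized algorithm has expected error at least $(1-\delta)(\varepsilon-8n\eta)$ on some instance. Let $\delta,\eta\to0$ and $\varepsilon\to s_n(C)$.

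*Upper bounds.* For (F), apply Theorem 2.1(ii). The oracle's answer determines the error of a queried point, so the algorithm can return the best one. Problem (M) is the case $g(x,y)=\varphi(y)-\varphi(x)$ of (EP), so it remains to treat (EP).

Let $\varepsilon>s_n(C)$ and take an $\varepsilon$-chain $K_0,\dots,K_n$. Start with $D_1=C$. In round $j$, query an $\varepsilon$-net $Z_j$ of $D_j\cap K_j$. Let $a_z$ be the answer at $z$, and put
$$D_{j+1}=\{y\in D_j:\ \langle a_z,z-y\rangle\ge\varepsilon\text{ for all }z\in Z_j\}.$$
Since $\|a_z\|\le1$, the set $D_{j+1}$ misses $K_j$. By Lemma 1.3 and induction, all the nets exist and $D_{n+1}=\emptyset$. With $Z=\bigcup_jZ_j$, this means that $\min_{z\in Z}\langle a_z,z-y\rangle<\varepsilon$ for every $y\in C$.

The minimax theorem gives convex weights $\lambda_z$ such that
$$\sum_{z\in Z}\lambda_z\langle a_z,z-y\rangle\le\varepsilon\qquad\text{for all }y\in C.$$
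Put $\hat x=\sum_z\lambda_zz$. Then $d(\hat x,C)<\varepsilon$. For $y\in C$, convexity, monotonicity and the subgradient inequality give
$$g(y,\hat x)\le\sum_z\lambda_zg(y,z)\le-\sum_z\lambda_zg(z,y)\le\sum_z\lambda_z\langle a_z,z-y\rangle\le\varepsilon .$$
So $\hat x$ has error at most $\varepsilon$.

The algorithm must return a queried point. The set $Z$ is known before the answers of round $n$ arrive. We may therefore add to the last batch a $\delta$-net of the compact convex hull of $Z$, and return its point nearest to $\hat x$. The error is a $1$-Lipschitz function, so this point has error at most $\varepsilon+\delta$. Let $\delta\to0$ and $\varepsilon\to s_n(C)$. □

The same sequence determines how much smooth problems can be accelerated.

**Theorem 2.3.** *Let $C$ be a nonempty bounded closed convex subset of a real reflexive Banach space. For $0<\nu\le1$ and $n\ge2$,*
$$2^{-8}\,\frac{s_n(C)^{1+\nu}}{n^\nu}\le e_n(\mathrm S_\nu)\le2^{18}\,\frac{s_n(C)^{1+\nu}}{n^\nu}.$$
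*The lower bound also holds for the worst-case expected error of generalized algorithms. The upper bound uses only queries in $C$.*

*Proof.* Write $s_m=s_m(C)$ and $\beta_m=s_m^{1+\nu}/m^\nu$. By Lemma 1.2(c), $\beta_m$ is nonincreasing and $\beta_m\le8\beta_{2m}$.

*Lower bound.* We may assume $s_n>0$. Let $0<\varepsilon<s_n$ and $\eta=\varepsilon/(16n)$. For $\varphi\in\mathcal H(\varepsilon,\eta)$,
$$\|\nabla\varphi(x)-\nabla\varphi(y)\|\le\min\{2,\,8\|x-y\|/\eta\}\le8\eta^{-\nu}\|x-y\|^\nu .$$
So $\eta^\nu\varphi/8$ is an instance of (S$_\nu$). By Lemma 1.6, on some such instance and with probability at least $1-\delta$, the error is at least
$$\frac{\eta^\nu}8(\varepsilon-8n\eta)=\frac{\eta^\nu\varepsilon}{16}\ge\frac{\varepsilon^{1+\nu}}{2^8n^\nu}.$$
Let $\delta\to0$ and $\varepsilon\to s_n$.

*Upper bound.* Put $\varphi_*=\min_C\varphi$ and $h_y(x)=\varphi(y)+\langle\nabla\varphi(y),x-y\rangle$. Then
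$$h_y(x)\le\varphi(x)\le h_y(x)+\|x-y\|^{1+\nu}. \tag{5}$$
An $\varepsilon$-net of a subset of $C$ can be moved into that subset, where it becomes a $2\varepsilon$-net.

*The first two rounds.* Let $r>2s_1$. First query an $r$-net $Z\subset C$ of $C$. Then, for each $z\in Z$, query a minimizer $w_z$ of $h_z$ on $C\cap(z+rB_E)$. Some $z$ is within $r$ of a minimizer of $\varphi$ on $C$. By (5), the best point $u_1$ among the $w_z$ satisfies $\varphi(u_1)-\varphi_*\le r^{1+\nu}$.

If $s_1=0$, letting $r\to0$ finishes the proof. Otherwise every $s_m$ is positive. We then take $r=4s_1$, so that $\varphi(u_1)-\varphi_*\le16\beta_1$.

*One phase.* Suppose that a level $\ell\ge\varphi_*$, an integer $m\ge2$ and a point $u\in C$ are given. Take a $2s_m$-chain $K_0,\dots,K_m$, and put $r=4s_m$ and $\gamma=1/m$. We maintain an index $j$ and a closed convex set $D\subset C$ that contains $C\cap\{\varphi\le\ell\}$ and misses $K_{j-1}$. Initially $j=1$ and $D=C$.

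In each round, Lemma 1.3 provides an $r$-net $Z\subset C$ of $D\cap K_j$. Query the points $y_z=(1-\gamma)u+\gamma z$, $z\in Z$, and replace $D$ by
$$\{p\in D:\ h_{y_z}(p)\le\ell\text{ for all }z\in Z\}.$$
If the new $D$ misses $K_j$, increase $j$ by one. Otherwise, choose $p\in D\cap K_j$ and $z\in Z$ with $\|p-z\|<r$, and replace $u$ by $u'=(1-\gamma)u+\gamma p$. In this second case $\|u'-y_z\|<\gamma r$, and (5) gives
$$\varphi(u')\le(1-\gamma)h_{y_z}(u)+\gamma h_{y_z}(p)+(\gamma r)^{1+\nu}\le(1-\gamma)\varphi(u)+\gamma\ell+(\gamma r)^{1+\nu}.$$

Since $D\ne\emptyset$ and $K_m=C$, the first case occurs at most $m-1$ times. In $4m$ rounds, the second case therefore occurs at least $3m$ times. We have $(1-\gamma)^{3m}\le e^{-3}<1/16$ and $\gamma^\nu r^{1+\nu}\le16\beta_m$. So after $4m$ rounds,
$$\varphi(u_{\rm end})-\ell\le\tfrac1{16}\max\{\varphi(u_{\rm start})-\ell,0\}+16\beta_m. \tag{6}$$

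*Combining the phases.* Let $M$ be the largest power of $2$ with $M\le\max\{1,n/8\}$. Then $n\le16M$, so $\beta_M\le8^4\beta_n$. If $M=1$, return $u_1$.

Otherwise, start from $u_1$ and run the phases $m=2,4,\dots,M$ in turn. Phase $m$ ends with $\varphi(u)-\ell\le32\beta_m$. Indeed, by induction it starts with $\varphi(u)-\ell\le32\beta_{m/2}\le256\beta_m$, and (6) applies.

The value $\varphi_*$ is unknown, but it lies in $[\varphi(u_1)-16\beta_1,\varphi(u_1)]$. Take a finite grid of this interval that includes its endpoints and has mesh at most $\beta_M$. Run the phases in parallel for all levels $\ell$ in the grid, stopping any copy whose set $D$ becomes empty. One of these levels lies in $[\varphi_*,\varphi_*+\beta_M]$. In a last round, query the final points of all copies and return the best.

This takes $8M-5\le n$ rounds. In both cases the error is at most $33\beta_M\le2^{18}\beta_n$. □

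For unit balls we obtain a dichotomy. In the next two results, $e_n$ denotes the common value in Theorem 2.2 for $C=B_E$.

**Corollary 2.4.** *Let $E$ be a separable infinite dimensional reflexive Banach space.*

*(a) If $E$ has no equivalent asymptotically uniformly convex norm, then $e_n=1$ for every $n$.*

*(b) Otherwise, let $q<\infty$ be the infimum of the power types of such norms. Then $e_n\ge n^{-1/q}$ for every $n$, and $e_n=n^{-1/q+o(1)}$.*

*Proof.* We have $e_n=s_n(B_E)\le s_1(B_E)=1$. By Lemma 1.2(b),
$$\mathrm{Sz}(\varepsilon)\le n\ \Rightarrow\ e_n\le\varepsilon,\qquad\quad e_n<\varepsilon\ \Rightarrow\ \mathrm{Sz}(4\varepsilon)\le n. \tag{7}$$
Suppose that $e_m\le m^{-1/r}$ for some $m\ge2$ and $r>0$. Lemma 1.2(d) and monotonicity give $e_n=O(n^{-1/r})$, and then (7) gives $\mathrm{Sz}(\varepsilon)=O(\varepsilon^{-r})$. By Lemma 1.4, this is impossible in case (a), and it forces $r\ge q$ in case (b). This proves both lower bounds. In case (b), Lemma 1.4 and (7) also give $e_n=O(n^{-1/r})$ for every $r>q$. □

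**Corollary 2.5.** *Let $1<q<\infty$.*

*(a) If $E$ is the $\ell_q$-sum of a sequence of nonzero finite dimensional spaces, then $e_n=n^{-1/q}$.*

*(b) If $E=L_q[0,1]$, then $e_n\asymp n^{-1/\max\{q,2\}}$, with constants depending on $q$.*

*Proof.* (a) Let $R_m$ be the projection onto the first $m$ summands. We claim that
$$\kappa_\varepsilon(rB_E)=\{x:\ \|x\|^q+\varepsilon^q\le r^q\}.$$
Suppose that $\|x\|^q+\varepsilon^q\le r^q$. Put $y_m=R_mx+\varepsilon v_m$, where $v_m$ is a unit vector in summand $m+1$. Then $y_m\in rB_E$, $y_m\rightharpoonup x$, and $\liminf_m\|y_m-z\|\ge\varepsilon$ for every $z\in E$. Hence $x\in\kappa_\varepsilon(rB_E)$.

Suppose instead that $x\in rB_E$ and $\|x\|^q+\varepsilon^q>r^q$. Choose $m$ and $0<t<\varepsilon$ such that the weakly open set $V=\{y:\|R_my\|^q>r^q-t^q\}$ contains $x$. On $V\cap rB_E$ we have $\|y-R_my\|<t$, so $\chi(V\cap rB_E)\le t$. This proves the claim.

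It follows that $\kappa^n_\varepsilon B_E\ne\emptyset$ exactly when $n\varepsilon^q\le1$.

(b) Put $r=\max\{q,2\}$. The modulus of convexity of $L_q$ has power type $r$, which gives $\mathrm{Sz}(\varepsilon)=O(\varepsilon^{-r})$. Also, $L_q$ contains an isomorphic copy of $\ell_r$. The derivation $\sigma_\varepsilon$ depends only on the set to which it is applied, and an isomorphism changes $\varepsilon$ by a bounded factor. So (a) and (7) give $\mathrm{Sz}(\varepsilon)\ge c\varepsilon^{-r}$ for small $\varepsilon$. Another application of (7) completes the proof. □

**Remark 2.6.** We close with comments on the scope of the results.

(1) The theorems count rounds and do not bound the work in a round. The batch size has to adapt to the answers. In $\ell_q$ with $1<q<2$, our rate $n^{-1/q}$ is faster than the rate $n^{-1/2}$ that is optimal when the batch size is bounded in advance [6]. In the $\ell_q$-sum of the spaces $\ell_\infty^j$, our rate is still $n^{-1/q}$, although bounded batches give no uniform rate [16]. By Corollary 2.5(b), unlimited batches give no improvement in the exponent in $L_q[0,1]$.

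(2) The derived sets need not be computed if the norm is asymptotically uniformly convex with $\theta(\varepsilon)=c\varepsilon^q$. Let $\varepsilon,r\in(0,1]$. By homogeneity, $\kappa_\varepsilon(rB_E)$ is empty when $r<\varepsilon$, and otherwise it lies in $(r-c\varepsilon^q)B_E$. So for $C=B_E$ and $N>1/(c\varepsilon^q)$, the balls $K_j=(j/N)B_E$, $1\le j\le N$, can be used in Theorem 2.1(ii).

(3) If the mappings $T_i$ are defined only on $C$, as in [4], the nets can be moved into $C$. Theorem 2.1 then holds with $Q_n\subset C$ and with the error bounds doubled.

(4) Reflexivity is necessary for a uniform rate for (M) or (EP) on $B_E$, with infima in place of minima. Suppose that $E$ is not reflexive, and let $0<\varepsilon<1$. Riesz's lemma gives $x^{**}\in B_{E^{**}}$ with $d(x^{**},E)>\varepsilon$. For every finite dimensional $G\subset E$, some $a\in B_{E^*}$ vanishes on $G$ and satisfies $\langle x^{**},a\rangle<-\varepsilon$. Use this to extend the states in Lemma 1.6. Goldstine's theorem shows that $V_n$ meets $B_E$, and the rest of the proof is unchanged. The worst-case error is therefore at least $1$ after any number of rounds.

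## References

[1] E. Blum, W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student 63 (1994), 123–145.

[2] J.M. Borwein, J.D. Vanderwerff, *Convex Functions: Constructions, Characterizations and Counterexamples*, Cambridge University Press, 2010.

[3] B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina, *The first-order oracle complexity of Lipschitz convex optimization in nondual settings*, arXiv:2609.20687 (2026).

[4] S.Y. Cho, *A monotone Bregan projection algorithm for fixed point and equilibrium problems in a reflexive Banach space*, Filomat 34 (2020), 1487–1497.

[5] R. Deville, G. Godefroy, V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, 1993.

[6] J. Diakonikolas, C. Guzmán, *Lower bounds for parallel and randomized convex optimization*, J. Mach. Learn. Res. 21 (2020); arXiv:1811.01903.

[7] Y. Drori, M. Teboulle, *An optimal variant of Kelley's cutting-plane method*, Math. Program. 160 (2016), 321–351.

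[8] G. Godefroy, N.J. Kalton, G. Lancien, *Szlenk indices and uniform homeomorphisms*, Trans. Amer. Math. Soc. 353 (2001), 3895–3918.

[9] C. Guzmán, A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity 31 (2015), 1–14.

[10] Y. Kimura, W. Takahashi, *On a hybrid method for a family of relatively nonexpansive mappings in a Banach space*, J. Math. Anal. Appl. 357 (2009), 356–363.

[11] H. Knaust, E. Odell, T. Schlumprecht, *On asymptotic structure, the Szlenk index and UKK properties in Banach spaces*, Positivity 3 (1999), 173–199.

[12] G. Lan, *Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization*, Math. Program. 149 (2015), 1–45.

[13] G. Lancien, *A survey on the Szlenk index and some of its applications*, RACSAM 100 (2006), 209–235.

[14] G. Lancien, A. Procházka, M. Raja, *Szlenk indices of convex hulls*, J. Funct. Anal. 272 (2017), 498–521.

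[15] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh, *The complexity of convex optimization with mismatched geometry*, arXiv:2609.32910 (2026).

[16] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity 10 (1994), 451–463.

[17] A. Nemirovski, S. Onn, U.G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res. 35 (2010), 52–78.

[18] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[19] N. Srebro, K. Sridharan, A. Tewari, *On the universality of online mirror descent*, Adv. Neural Inf. Process. Syst. 24 (2011), 2645–2653.

[20] W. Szlenk, *The non-existence of a separable reflexive Banach space universal for all separable reflexive Banach spaces*, Studia Math. 30 (1968), 53–61.

[21] W. Takahashi, Y. Takeuchi, R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. 341 (2008), 276–286.
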